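\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{On the Convergence of Reduced Bloch Mode Expansions:\\[6pt]
Full Fields, Periodic Factors, and the Role of $d+1$ Wave Vectors}
\author{Claude}
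\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how fast the reduced Bloch mode expansion (RBME)
converges when its sample wave vectors are fixed and the number $n$ of retained
modes grows. We treat elliptic wave equations in dimension $d$ with bounded
measurable periodic coefficients, and assume no spectral gap. The answer
depends on whether the basis holds the full Bloch fields or their periodic
factors. For full fields, a rank condition linking the sample points to the
polyhedral unit cell gives an error $Ce^{-cn^{1/d}}$ for each band, uniformly
over the Brillouin zone and over media with given coefficient bounds. For
scalar waves the condition is also necessary, and the exponent is within a
factor $\log n$ of that of the worst-case Kolmogorov $n$-width. The least
number of points meeting the condition equals the largest number of cells that
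share a point. It is never below $d+1$, and on a suitable cell the customary
points $\Gamma,X,M$ (and $R$ in three dimensions) suffice. For periodic
factors, no finite sample set gives exponential convergence for all media. At
an unsampled wave vector, the worst-case energy error for scalar waves has
exact order $n^{-p/d}$, where $p$ is a polynomial interpolation degree equal to
one for the customary points. One explicit continuous medium shows this order,
up to a factor $n^{o(1)}$, for every sample set and every band.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} reduced Bloch mode expansion, band structure,
Kolmogorov $n$-width, high-symmetry points, finite propagation speed

\section{Introduction}

A band structure calculation for a phononic, photonic or electronic crystal
consists of one large eigenvalue problem for each wave vector $k$. A
long-standing way to save work is to solve a few of these problems and to use
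their eigenvectors as a basis for all the others. The $k\cdot p$
method~\cite{LK} does this with the modes at a single wave vector. Shirley's
interpolation~\cite{Shirley} uses a coarse sample of the Brillouin zone.
Hussein's Reduced Bloch Mode Expansion (RBME)~\cite{Hussein} uses the
high-symmetry points: $\Gamma,X,M$ for a square lattice and $\Gamma,X,M,R$ for a
cubic one. Once the points are chosen, accuracy is controlled by the number of
modes kept at each of them.

\textit{The evidence} for these methods is mainly computational. RBME
reproduces the band diagrams of two-phase composites very well with a few dozen
vectors~\cite{Hussein}, whereas uncorrected $k\cdot p$ models can remain
inaccurate with hundreds of bands~\cite{Berland}. Implementations also differ
in what they store. Some discretize the \emph{full field} $u$ and place $k$ in
the boundary conditions. Others, including the original RBME, discretize the
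\emph{periodic factor} $e^{-ik\cdot x}u$ and place $k$ in the operator.
Tsukerman~\cite{Tsukerman}, whose terminology we follow, compares the two as
full-order discretizations.

\textit{The available theory} concerns other ways of enlarging a basis. There
are a posteriori estimates for reduced eigenvalue problems~\cite{HWD}, and
local error estimates for bases made of parameter derivatives~\cite{GS,SZ}.
Closest to the present work, Srivastava~\cite{Srivastava} proposed the
Kolmogorov $n$-width as the standard against which band structure reductions
should be judged, and derived the bound $Ce^{-\beta n^{1/d}}$ for bands or
clusters isolated by a gap. He also observed in one dimension that a greedy
algorithm first selects the high-symmetry points, and took this as a
justification of RBME. A bound on the $n$-width, however, says only that a good
subspace exists. It leaves open the question that motivates~\cite{Srivastava}:
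\emph{is the subspace that RBME actually builds anywhere near the best one?} We
know of no earlier convergence rate for RBME with fixed sample points.

We answer this question for media with bounded measurable coefficients. The two
ways of storing a mode turn out to give opposite answers.

With \emph{full fields}, a fixed finite set of wave vectors achieves the rate
$e^{-cn^{1/d}}$ over the whole zone, provided a rank condition holds wherever
copies of the unit cell meet (Theorem~\ref{thm:exp}). No gap, smoothness or
point symmetry of the medium is needed. For scalar waves the condition is
necessary even in a homogeneous medium, and in the worst case no linear method
improves the exponent by more than a factor $\log n$
(Theorem~\ref{thm:lower}). The condition can be met with $d+1$ wave vectors and
never with fewer. On a suitable cell it is met by exactly the points that RBME
uses (Proposition~\ref{prop:count}).

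With \emph{periodic factors}, the worst-case convergence for scalar waves is
algebraic for every finite sample set, and we find its exact order
(Theorem~\ref{thm:alg}). In particular, there is an explicit continuous planar
medium for which the modes at $\Gamma,X,M$ give the first eigenvalue, at every
other wave vector, with error $n^{-1+o(1)}$. The same modes, used as full
fields on a hexagonal cell, give it with error at most $Ce^{-c\sqrt n}$.

Several ingredients are borrowed. In a homogeneous bar, the full-field
expansion is a Fourier extension, whose exponential convergence is
known~\cite{Huybrechs}. Restricting modes of a larger domain to a smaller one
is the idea of the adaptive local basis~\cite{LLYE}, and oversampling with
partitions of unity is standard for rough coefficients~\cite{BL}. We localize
spectral filters by finite propagation speed, following Cheeger, Gromov and
Taylor~\cite{CGT}. The algebraic lower bound starts from the long-wave
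expansion of the first Bloch mode, familiar from homogenization~\cite{CV}.

The rest of this section fixes the setting. Section~\ref{sec:cells} studies the
rank condition. Sections~\ref{sec:full} and~\ref{sec:periodic} treat full
fields and periodic factors. Section~\ref{sec:2d} applies the results to the
usual planar sample sets. Each theorem is stated at the end of the argument
that proves it.

\subsection{Problem formulation}

We take the lattice to be $\Z^d$, which a linear change of variables can always
arrange, and write $Q=[0,1]^d$. Let $D=A_0+\sum_{j=1}^dA_j\partial_j$ have
constant matrix coefficients, and suppose that $A(\xi)=\sum_{j=1}^d\xi_jA_j$ is
injective for real $\xi\ne0$. A \emph{medium} is a pair of periodic, measurable,
Hermitian matrix functions $a,\rho$ with
\[
 \mu^{-1}I\le a(x)\le\mu I,\qquad \mu^{-1}I\le\rho(x)\le\mu I .
\]
We call this class $\calA_\mu$. Let $H^1_k$ be the space of locally $H^1$ fields
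with $u(x+m)=e^{ik\cdot m}u(x)$ for $m\in\Z^d$, and write $H^1_\per$ when $k=0$.
The Bloch problem is
\begin{equation}\label{eq:bloch}
 D^*aDu=\omega^2\rho u,\qquad u\in H^1_k .
\end{equation}

The \emph{scalar} case is $D=\nabla$ acting on scalar functions. Elasticity
corresponds to the symmetric gradient. A Schr\"odinger operator with bounded
potential $V\ge1$ corresponds to $Du=(\nabla u,u)$ and $a=\diag(I,V)$. For a
nonmagnetic photonic crystal one takes $D=(\mathrm{curl},\mathrm{div})$,
$a=\diag(\varepsilon^{-1},1)$ and $\rho=I$. The modes are then the Maxwell modes
together with the longitudinal plane waves.

Let $L_k$ be the self-adjoint operator in $L^2(Q,\rho)$ defined by the weak form
of \eqref{eq:bloch}, with eigenvalues $\omega_1^2(k)\le\omega_2^2(k)\le\cdots$.
By Fourier series, the energy norm
\[
 \norm{u}_E^2=\int_Q\bigl((Du)^*aDu+u^*\rho u\bigr)\dd x
\]
is equivalent on $H^1_k$ to the $H^1(Q)$ norm, uniformly in $k$ and over
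$\calA_\mu$. The min--max principle then gives $1+\omega_j(k)\asymp j^{1/d}$ with
the same uniformity. We write $E_\Lambda(k)$ for the span of the modes with
$\omega_j(k)\le\Lambda$. The periodic factor of $u\in H^1_k$ is
$\tilde u=e^{-ik\cdot x}u$, and
$\widetilde E_\Lambda(k)=e^{-ik\cdot x}E_\Lambda(k)$.

\subsection{The two reduced spaces}

Fix a set $S=\{k_1,\dots,k_r\}$ of distinct points of $\R^d$ and a cutoff
frequency $\Lambda$. The number of retained modes is
\[
 n=\sum_{s=1}^r\dim E_\Lambda(k_s)\asymp\Lambda^d\qquad(\Lambda\to\infty).
\]
They span the full-field space and the periodic-factor space,
\begin{equation}\label{eq:spaces}
 V_\Lambda=\sum_{s=1}^rE_\Lambda(k_s),\qquad
 W_\Lambda=\sum_{s=1}^r\widetilde E_\Lambda(k_s).
\end{equation}
The first is used to approximate a mode $u$ on a unit cell, and the second to
approximate $\tilde u$. The benchmark for a set $\calM$ of modes is the
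$n$-width $d_n(\calM)=\inf_{\dim Y\le n}\sup_{u\in\calM}\dist(u,Y)$.

\paragraph{From modes to frequencies.}
We recall a standard estimate (see, for example,~\cite{KO}). Let
$Y\subset H^1_k$ be a finite-dimensional trial space with Ritz frequencies
$\widetilde\omega_j$. Suppose that $\dist_E(u,Y)\le\epsilon\norm{u}_E$, with
$\epsilon<1$, on the span of the first $j$ modes. Then
\begin{equation}\label{eq:ritz}
 0\le\frac{\widetilde\omega_j^2-\omega_j^2}{1+\widetilde\omega_j^2}\le\epsilon^2 .
\end{equation}
Indeed, let $R=(1+L_k)^{-1}$ and let $\Pi$ be the energy projection onto $Y$.
The numbers $(1+\widetilde\omega_i^2)^{-1}$ are the nonzero eigenvalues of
$\Pi R\Pi$, hence of $R^{1/2}\Pi R^{1/2}$. On the span of the first $j$ modes,
$\norm{\Pi R^{1/2}u}_E^2\ge(1-\epsilon^2)(1+\omega_j^2)^{-1}\norm{u}_E^2$, and
min--max gives \eqref{eq:ritz}.

\section{Unit Cells and Sample Sets}\label{sec:cells}

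By a \emph{cell} we mean a finite union $\Omega$ of closed $d$-simplices whose
lattice translates cover $\R^d$. A Bloch field has prescribed phase differences
between points of $\Omega$ that differ by a lattice vector. The sampled fields
must be able to imitate these phases, which leads to the following condition.

\begin{definition}[Resolving sample set]
For a compact set $\Omega\subset\R^d$ and $x\in\R^d$, put
\[
 \sigma(x)=\{m\in\Z^d:x+m\in\Omega\},\qquad \nu(\Omega)=\max_x|\sigma(x)| .
\]
The set $S$ \emph{resolves} $\Omega$ if, for every $x$, the matrix
$(e^{ik_s\cdot m})_{m\in\sigma(x),\,1\le s\le r}$ has rank $|\sigma(x)|$.
\end{definition}

Thus $\nu(\Omega)$ is the largest number of translates of $\Omega$ with a common
point. Up to translation there are finitely many sets $\sigma(x)$, and
translation does not change the rank. The condition is therefore a finite
check.

\paragraph{The number of wave vectors.}
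A resolving set has $r\ge\nu(\Omega)$. Conversely, let $r\ge\nu(\Omega)$. A
maximal minor of any of the matrices above is a trigonometric polynomial in
$(k_1,\dots,k_r)$. It is not identically zero, because the terms of its Leibniz
expansion have distinct frequencies. Hence almost every $S$ is resolving.

Lebesgue's covering theorem~\cite{HW} states that if a $d$-cube is covered by
finitely many closed sets, none of which meets two opposite faces, then some
point lies in $d+1$ of them. Applied to a large cube and the translates of a
cell, it gives $\nu(\Omega)\ge d+1$.

\paragraph{The high-symmetry points.}
Put $b_0=0$ and $b_s=e_1+\dots+e_s$, and let $S_d=\{\pi b_0,\dots,\pi b_d\}$.
Then $S_2=\{\Gamma,X,M\}$ and $S_3=\{\Gamma,X,M,R\}$. Consider the standard
triangulation of $\R^d$, whose simplices are the lattice translates of
$\{0\le x_{i_1}\le\dots\le x_{i_d}\le1\}$ over all orderings of the coordinates.
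Let $t_m$ be its piecewise linear hat function at $m\in\Z^d$, and define
\begin{equation}\label{eq:cell}
 \Omega^*_d=\{x:t_0(x)\ge t_m(x)\text{ for all }m\in\Z^d\}.
\end{equation}
This set consists of one $d$-dimensional polytope in each simplex with vertex
$0$, and its translates tile $\R^d$.

If $m\in\sigma(x)$, then $t_{-m}(x)>0$. So $-\sigma(x)$ lies in the vertex set of
one simplex. Hence $\sigma(x)$ lies in a translate of a set
$\{v_0=0,v_1,\dots,v_d\}$ in which $v_1,\dots,v_d$ is a basis of $\Z^d$.
Subtracting the row $j=0$ from the others gives
\[
 \det\bigl((-1)^{b_s\cdot v_j}\bigr)_{0\le j,s\le d}=(-2)^d\det B,
\]
where $B_{js}\in\{0,1\}$ is the parity of $b_s\cdot v_j$ for $1\le j,s\le d$.
Since $b_1,\dots,b_d$ is also a basis of $\Z^d$, the integer $\det B$ is odd, and
the matrix is invertible. We have proved the following.

\begin{proposition}[Minimal sample sets]\label{prop:count}
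The smallest size of a set resolving a cell $\Omega$ is $\nu(\Omega)$, and
$\nu(\Omega)\ge d+1$. The cell $\Omega^*_d$ is resolved by the $d+1$
high-symmetry points $S_d$.
\end{proposition}

The cube $Q$ is less economical. It has $\nu=2^d$, and it is resolved by
$\{0,\pi\}^d$, for which the matrix at a corner is a Hadamard matrix.

\section{Convergence Analysis for Full Fields}\label{sec:full}

\subsection{Exponential convergence}\label{sec:exp}

Let $S$ resolve a compact set $\Omega$, and write
$\Omega_\delta=\{x:\dist(x,\Omega)<\delta\}$. Fix $k\in\R^d$,
$0\le\omega\le\Lambda$ and $u\in E_\omega(k)$. We first write $u$, near $\Omega$,
as a sum of fields with the sampled wave vectors. We then remove the high
frequencies from each of them. Constants depend only on $\Omega,S,D,\mu$.

\paragraph{Changing the wave vector near the cell.}
Since $\Omega$ is compact, each $x$ has a radius $\delta_x>0$ such that
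$B(x,2\delta_x)+m$ misses $\Omega$ for all $m\notin\sigma(x)$. Choose finitely
many balls $B_l=B(x_l,\delta_{x_l})$ whose lattice translates cover $\R^d$, and
$\chi_l\in C_c^\infty(B_l)$ with $\sum_{l,m}\chi_l(x-m)=1$. Put
$2\delta=\min_l\delta_{x_l}$. By the rank condition there are numbers $c_{ls}$,
bounded uniformly in $k$, with
\begin{equation}\label{eq:phases}
 \sum_sc_{ls}e^{ik_s\cdot m}=e^{ik\cdot m}\qquad(m\in\sigma(x_l)).
\end{equation}
Define
\[
 \psi_s(x)=\sum_l\sum_{m\in\Z^d}c_{ls}\,e^{i(k_s-k)\cdot m}\chi_l(x-m).
\]
Then $\psi_s(x+m)=e^{i(k_s-k)\cdot m}\psi_s(x)$, and $\psi_s$ is bounded in $C^1$.
If $x\in\Omega_{2\delta}$ and $\chi_l(x-m)\ne0$, then $B(x_l,2\delta_{x_l})+m$
meets $\Omega$, so $m\in\sigma(x_l)$ and \eqref{eq:phases} applies. Consequently
\begin{equation}\label{eq:split}
 \psi_su\in H^1_{k_s},\qquad\norm{\psi_su}_E\le C\norm{u}_E,\qquad
 \sum_s\psi_s=1\ \text{ on }\Omega_{2\delta}.
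\end{equation}

\paragraph{Finite propagation speed.}
Consider the wave
\begin{equation}\label{eq:wave}
 v(t)=\cos\bigl(t\sqrt{L_k}\bigr)u-\sum_s\cos\bigl(t\sqrt{L_{k_s}}\bigr)(\psi_su),
\end{equation}
viewed as a field on $\R^d$. By the spectral theorem,
$\norm{v(t)}_{H^1(\Omega_\delta)}\le C\norm{u}_E$ for all $t$. Also $\dot v(0)=0$,
and $v(0)=0$ on $\Omega_{2\delta}$. For $\gamma\ge1$ let
$\Theta=e^{-\gamma\dist(x,\Omega)}$ and
\[
 \calE(t)=\int_{\R^d}\Theta\,\bigl(\dot v^*\rho\dot v+(Dv)^*aDv\bigr)\dd x .
\]
Suppose first that each $\psi_su$ is replaced by a finite part of its mode
expansion. Then $v$ is smooth in time and solves $\rho\ddot v+D^*aDv=0$ weakly on
$\R^d$. Testing with $\Theta\dot v$ gives
\[
 |\calE'(t)|=\Bigl|2\,\mathrm{Re}\int(A(\nabla\Theta)\dot v)^*aDv\dd x\Bigr|
 \le\gamma c_*\calE(t),\qquad c_*=\mu\max_{|\xi|=1}\norm{A(\xi)} .
\]
Thus $\calE(t)\le e^{\gamma c_*|t|}\calE(0)$. The mode expansions converge in
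energy, so this inequality holds for \eqref{eq:wave} itself. For that wave,
$\calE(0)\le Ce^{-2\gamma\delta}\norm{u}_E^2$, and hence
\[
 \int_{\Omega_\delta}|\dot v(t)|^2\dd x\le Ce^{\gamma(c_*|t|-\delta)}\norm{u}_E^2 .
\]
Letting $\gamma\to\infty$ and integrating in time, we obtain
\begin{equation}\label{eq:vanish}
 v(t)=0\ \text{ on }\Omega_\delta\qquad\text{for }|t|<\tau:=\delta/c_* .
\end{equation}

\paragraph{The spectral filter.}
Let $\beta=\tau/(2e)$ and $q=\lfloor\beta(\Lambda-\omega)\rfloor$. If $q=0$, the
estimate \eqref{eq:exp} below holds with $w_s=0$, so assume $q\ge1$. Put
$b=(\Lambda-\omega)/(2q)$ and $\Lambda'=(\Lambda+\omega)/2$, and note that
$b\tau\ge e$. Let $f$ be the convolution of the indicator of
$[-\Lambda',\Lambda']$ with $q$ copies of the uniform probability density on
$[-b,b]$. Then $0\le f\le1$, $f=1$ on $[-\omega,\omega]$, and $f=0$ outside
$[-\Lambda,\Lambda]$. Moreover,
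\[
 f(y)=\int_\R\hat f(t)\cos(ty)\dd t,\qquad
 \hat f(t)=\frac{\sin\Lambda't}{\pi t}\Bigl(\frac{\sin bt}{bt}\Bigr)^q,
\]
and
\begin{equation}\label{eq:tail}
 \int_{|t|\ge\tau}|\hat f(t)|\dd t\le\frac2{\pi q}(b\tau)^{-q}
 \le e^{1-\beta(\Lambda-\omega)} .
\end{equation}
Set $w_s=f(\sqrt{L_{k_s}})(\psi_su)\in E_\Lambda(k_s)$. Since
$f(\sqrt{L_k})u=u$,
\begin{equation}\label{eq:error}
 u-\sum_sw_s=\int_\R\hat f(t)\,v(t)\dd t .
\end{equation}
By \eqref{eq:vanish}, only $|t|\ge\tau$ contributes on $\Omega_\delta$. Together
with \eqref{eq:split} and \eqref{eq:tail}, this proves the first main result.

\begin{theorem}[Exponential convergence for full fields]\label{thm:exp}
Let $S$ resolve the compact set $\Omega$. There are $\delta,\beta,C>0$, depending
only on $\Omega,S,D,\mu$, with the following property. For every medium in
$\calA_\mu$, every $k\in\R^d$, all $0\le\omega\le\Lambda$ and every
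$u\in E_\omega(k)$, there are $w_s\in E_\Lambda(k_s)$ such that
\begin{equation}\label{eq:exp}
 \Bigl\|u-\sum_{s=1}^rw_s\Bigr\|_{H^1(\Omega_\delta)}
 \le Ce^{-\beta(\Lambda-\omega)}\norm{u}_E,
 \qquad \norm{w_s}_E\le C\norm{u}_E .
\end{equation}
In particular, this holds for $\Omega=\Omega_d^*$ and $S=S_d$.
\end{theorem}

The first $J$ bands are therefore captured over the whole zone, to a tolerance
$\epsilon<1$, by
\[
 n\le C\bigl(J^{1/d}+\log(1/\epsilon)\bigr)^d
\]
modes taken at $d+1$ wave vectors. The rate $\beta$ is proportional to a travel
time, and band crossings do not affect it. The second bound in \eqref{eq:exp}
shows that the approximation does not rely on large cancelling coefficients,
although the retained modes may be nearly dependent on $\Omega$.

\subsection{The reduced eigenvalue problem}\label{sec:reduced}

Let $\Omega$ now be a cell resolved by $S$. To compute frequencies, the Bloch
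condition at $k$ must be imposed on $V_\Lambda$. We consider two ways to do so.

\paragraph{Gluing by a partition of unity.}
Choose $\chi\in C_c^\infty(\Omega_\delta)$ with $\sum_m\chi(x-m)=1$, and set
\begin{equation}\label{eq:glue}
 (T_kw)(x)=\sum_{m\in\Z^d}e^{ik\cdot m}(\chi w)(x-m).
\end{equation}
The map $T_k:H^1(\Omega_\delta)\to H^1_k$ is bounded uniformly in $k$, and
$T_ku=u$ for $u\in H^1_k$. By \eqref{eq:exp}, the trial space $T_kV_\Lambda$
satisfies the hypothesis of \eqref{eq:ritz} with
$\epsilon=Ce^{-\beta(\Lambda-\omega_j(k))}$. Its stiffness and mass matrices are
Laurent polynomials in the phase factors, so their coefficients are assembled
once.

\paragraph{Finite element matrices.}
Take a periodic, shape-regular, quasi-uniform simplicial mesh of size $h\le1$,
with Lagrange elements of fixed degree and exact integration. Select one node
in $\Omega$ from each lattice class. Eliminating the other nodes by the Bloch
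condition gives the pencil $K(k)\mathbf u=\omega^2M(k)\mathbf u$ used
in~\cite{Srivastava}. Let the columns of $\Phi$ be its eigenvectors at the
points of $S$ with frequency at most $\Lambda$. Write $|\cdot|$ for the
Euclidean norm over the selected nodes.

We repeat Section~\ref{sec:exp}, with $L_k$ replaced by $M(k)^{-1}K(k)$ and with
$\psi_s$ acting on nodal values. Since $M(k)\asymp h^dI$, the wave
\eqref{eq:wave} obeys $|v(t)|\le C|\mathbf u|$ for all $t$. Only
\eqref{eq:vanish} needs a substitute, for which we use a Combes--Thomas
weight~\cite{CT}.

Let $\mathsf K,\mathsf M$ be the matrices of the infinite mesh. The matrices
$h^{2-d}\mathsf K$ and $h^{-d}\mathsf M$ have bounded entries, boundedly many in
each row, and couple nodes at distance $O(h)$. The second has a uniformly
bounded inverse on $\ell^2$. Conjugation by $e^{-\gamma\dist(x,\Omega)/h}$ changes
each by $O(\gamma)$ in operator norm. For a fixed small $\gamma>0$, the operator
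$\mathsf L=\mathsf M^{-1}\mathsf K$ therefore has norm at most $(c_1/h)^2$ with
respect to
\[
 \norm{v}_\gamma=\norm{e^{-\gamma\dist(\cdot,\Omega)/h}v}_{\ell^2},
\]
with $c_1$ independent of $h$. This weighted space contains all quasi-periodic
sequences, and $\mathsf L$ acts on those of wave vector $k$ as $M(k)^{-1}K(k)$.
In particular, all discrete frequencies are at most $c_1/h$. We may assume
$\Lambda\le c_1/h$, since otherwise $\Phi$ spans the whole space.

By \eqref{eq:split}, $\norm{v(0)}_\gamma\le Ce^{-2\gamma\delta/h}|\mathbf u|$. The
series $v(t)=\sum_j(-t^2\mathsf L)^jv(0)/(2j)!$ then gives
\[
 |v(t)|\le Ce^{(c_1|t|-2\gamma\delta)/h}|\mathbf u|\le Ce^{-\tau\Lambda}|\mathbf u|
 \qquad\text{for }|t|\le\tau:=\gamma\delta/c_1 .
\]
Use the filter for this $\tau$. Since $|\hat f|\le\Lambda/\pi$, the range
$|t|\le\tau$ contributes at most $C\Lambda e^{-\tau\Lambda}|\mathbf u|$ to
\eqref{eq:error}, and \eqref{eq:tail} controls the rest. Passing to the energy
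norm costs a factor $Ch^{-1}$ by the inverse inequality. Applying
\eqref{eq:ritz} to both constructions gives the following.

\begin{theorem}[Reduced frequencies]\label{thm:freq}
Let $S$ resolve the cell $\Omega$. The following hold for every medium in
$\calA_\mu$, every $k$ and every $j$ with $\omega_j(k)\le\Lambda$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item The Ritz frequencies of $T_kV_\Lambda$ satisfy \eqref{eq:ritz} with
$\epsilon=Ce^{-\beta(\Lambda-\omega_j(k))}$, whenever $\epsilon<1$.
\item For the finite element pencil, with $\omega_j$ now its discrete
frequencies, every $\mathbf u$ in the span of the first $j$ eigenvectors
satisfies
\[
 \dist(\mathbf u,\operatorname{range}\Phi)\le Ce^{-\beta(\Lambda-\omega_j(k))}|\mathbf u| .
\]
The Ritz frequencies of $\operatorname{range}\Phi$ satisfy \eqref{eq:ritz} with
$\epsilon=Ch^{-1}e^{-\beta(\Lambda-\omega_j(k))}$, whenever $\epsilon<1$.
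\end{enumerate}
The constants depend only on $\Omega,S,D,\mu$, on $\chi$ in \textup{(a)}, and on
the element degree and mesh regularity in \textup{(b)}.
\end{theorem}

Part (b) is the unmodified projection method. Refining the mesh raises the
required cutoff by at most $O(\log(1/h))$.

\subsection{Lower bounds and the $n$-width benchmark}

In this subsection the waves are scalar and $\Omega$ is a cell.

\paragraph{An inequality for exponential sums.}
A sum $F$ of at most $q$ exponentials $e^{i\xi t}$ with real $\xi$ satisfies
$\norm{F}_{L^\infty[0,1]}\le\frac\pi2q\norm{F}_{L^2[0,1]}$
\cite[Theorem~2.3]{Erdelyi}. Let $x$ lie in a simplex with vertices
$z_0,\dots,z_d$, where $z_0$ carries its largest barycentric coordinate. The
simplex contains the parallelepiped $x+\sum_j[0,\frac1{d(d+1)}](z_j-z_0)$.
Applying the inequality in each of its $d$ directions gives
\begin{equation}\label{eq:nik}
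 \norm{F}_{L^\infty(\Omega)}\le Cq^d\norm{F}_{L^2(\Omega)}
\end{equation}
for every sum $F$ of at most $q$ plane waves with real wave vectors.

\paragraph{Necessity of the rank condition.}
Suppose that $S$ does not resolve $\Omega$. Then for some $x$ there is a nonzero
trigonometric polynomial $P(k)=\sum_{m\in\sigma(x)}c_me^{ik\cdot m}$ that
vanishes on $S$. Take the homogeneous medium $a=I$, $\rho=1$, whose first band
consists of the waves $u_k=e^{ik\cdot x}$ with $k\in[-\pi,\pi]^d$. For every
$w\in V_\Lambda$,
\[
 \sum_{m\in\sigma(x)}c_m\,(u_k-w)(x+m)=P(k)e^{ik\cdot x}.
\]
Since $u_k-w$ is a sum of at most $n+1$ plane waves, \eqref{eq:nik} gives
$\norm{u_k-w}_{L^2(\Omega)}\ge c|P(k)|(n+1)^{-d}$. Here $P(k)\ne0$ for almost
every $k$.

\paragraph{Sharpness of the rate.}
We use the spectral inequality of Jerison and Lebeau in the form
of~\cite[Theorem~1]{BM}. On a torus, with real Lipschitz $a$ and $\rho$, a
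combination $F$ of eigenfunctions of frequency at most $\Lambda$ satisfies
$\norm{F}_{L^2}\le Ce^{C\Lambda}\norm{F}_{L^2(B)}$ for any fixed ball $B$.

Suppose that $k$ and all $k_s$ lie in $(2\pi/q)\Z^d$ for an integer $q$, and
that $k\notin S+2\pi\Z^d$. For $u\in E_\Lambda(k)$ and $w\in V_\Lambda$, the field
$u-w$ is such a combination on $\R^d/q\Z^d$. On that torus $u$ is orthogonal to
$w$. Taking a small ball $B\subset\Omega$ gives
$\norm{u-w}_{L^2(\Omega)}\ge ce^{-C\Lambda}\norm{u}_{L^2(Q)}$.

\paragraph{Comparison with arbitrary subspaces.}
Let $n\ge2$ and $q=\lfloor n^{1/d}\rfloor+1$. Consider
$F=\sum_lc_le^{i\pi l\cdot x/q}$, with $l\in\{0,\dots,q-1\}^d$. This is a
polynomial of degree less than $q$ in each variable $e^{i\pi x_j/q}$. A fixed
cube in $\Omega$ supplies $q$ interpolation nodes in each variable, separated by
at least $c/q^2$. Lagrange's formula and \eqref{eq:nik} give
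$\max|c_l|\le q^{Cq}\norm{F}_{L^2(\Omega)}$.

If an $n$-dimensional space approximates each of these $q^d>n$ plane waves
within $\epsilon$, the approximants satisfy a nontrivial linear relation. Using
its coefficients in $F$ gives $\norm{F}_{L^2(\Omega)}\le q^d\epsilon\max|c_l|$, so
$\epsilon\ge q^{-Cq-d}$. We collect the three conclusions.

\begin{theorem}[Lower bounds for full fields]\label{thm:lower}
Consider scalar waves and a cell $\Omega$, with distances measured in
$L^2(\Omega)$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item Suppose that $S$ does not resolve $\Omega$, as is always the case when
$|S|\le d$. In the homogeneous medium, for almost every $k\in[-\pi,\pi]^d$, there
is $c>0$ with $\dist(u_k,V_\Lambda)\ge c(n+1)^{-d}$ for all $\Lambda$.
\item Let $a,\rho$ be real and Lipschitz, $S\subset2\pi\mathbb Q^d$, and
$k\in2\pi\mathbb Q^d\setminus(S+2\pi\Z^d)$. There are $c,C>0$ with
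$\dist(u,V_\Lambda)\ge ce^{-C\Lambda}\norm{u}_{L^2(Q)}$ for all $\Lambda$ and all
$u\in E_\Lambda(k)$.
\item The first band $\calM_1=\{u_k:k\in[-\pi,\pi]^d\}$ of the homogeneous medium
has $d_n(\calM_1)\ge e^{-Cn^{1/d}\log n}$ for $n\ge2$.
\end{enumerate}
\end{theorem}

Thus $V_\Lambda$ converges exponentially on $\Omega$ for all scalar media if and
only if $S$ resolves $\Omega$. When it does, no choice of subspaces, even one
adapted to the medium, improves the worst-case exponent by more than a factor
of order $\log n$.

Part (a) concerns the linear span of the sampled modes on a whole cell. If each
mode may be cut into pieces, sample points can be traded for pieces. With
$\epsilon_d=1/(2d+2)$, the lattice translates of the $d+1$ cubes
\[
 \tfrac j{d+1}(1,\dots,1)+[\epsilon_d,1-\epsilon_d]^d,\qquad 0\le j\le d,
\]
cover $\R^d$, because each coordinate of a point excludes at most one $j$. Each
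cube has $\nu=1$ and is resolved by any single $k_1$. Apply
Theorem~\ref{thm:exp} on each cube and glue as in \eqref{eq:glue}, with a joint
partition of unity. This gives the bound of Theorem~\ref{thm:freq}(a) with at
most $(d+1)\dim E_\Lambda(k_1)$ trial functions.

\section{Convergence Analysis for Periodic Factors}\label{sec:periodic}

We turn to $W_\Lambda$. Fix $k\notin S$; constants may now depend on $k$ as well
as on $S$. Norms without a subscript are $L^2(Q)$ norms or operator norms. The
cell plays no role here, and its place is taken by an algebraic quantity.

\begin{definition}[Interpolation degree]
The degree $p=p(S,k)$ is the largest integer such that every polynomial of
degree at most $p$ that vanishes on $S$ also vanishes at $k$.
\end{definition}

A product of $r$ affine functions shows that $0\le p\le r-1$. By linear algebra
there are weights $c_s$ with
\begin{equation}\label{eq:weights}
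 \sum_{s=1}^rc_sP(k_s)=P(k)\qquad(\deg P\le p).
\end{equation}
If $S$ is the vertex set of a $d$-simplex, such as $S_d$, then $p=1$. Indeed, no
nonzero affine function vanishes on $S$, and the quadratics $t_i(t_i-1)$ in the
barycentric coordinates have no common zero outside $S$.

\subsection{The upper bound}\label{sec:upper}

\paragraph{A first-order operator.}
Let $B(\xi)=a^{1/2}(D+iA(\xi))\rho^{-1/2}$, a closed operator with domain
$\rho^{1/2}H^1_\per\subset L^2(Q)$. The unitary map $u\mapsto\rho^{1/2}\tilde u$
carries $L_\xi$ to $B(\xi)^*B(\xi)$. For a scale $N\ge1$ define the self-adjoint
operator
\begin{equation}\label{eq:dirac}
 \calD(\zeta)=\frac1N\begin{pmatrix}0&B(N\zeta)^*\\B(N\zeta)&0\end{pmatrix}
 =\calD(0)+\sum_{j=1}^d\zeta_jJ_j ,\qquad\zeta\in\R^d .
\end{equation}
The $J_j$ are multiplication operators of norm at most $c_*$. For even $f$, the
operator $f(\calD)$ is block diagonal, with first block $f(\sqrt{B^*B}/N)$.

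For $f\in C_c^\infty(\R)$, the Helffer--Sj\"ostrand formula~\cite{Davies} reads
\begin{equation}\label{eq:hs}
 f(\calD)=\frac1\pi\int_\C\bar\partial f^\sharp(z)\,(\calD-z)^{-1}\dd^2z .
\end{equation}
Here $f^\sharp$ is a compactly supported extension of $f$, which can be chosen
with $|\bar\partial f^\sharp|\le C|\mathrm{Im}\,z|^q$ for any prescribed $q$. A
derivative $\partial_\zeta^\alpha$ of the resolvent is a sum of products of
$|\alpha|+1$ resolvents and $|\alpha|$ factors $J_j$. Hence
\begin{equation}\label{eq:symbol}
 \norm{\partial_\zeta^\alpha f(\calD(\zeta))}\le C_{\alpha,f},
\end{equation}
uniformly in $\zeta$, in $N$ and over $\calA_\mu$.

\paragraph{Interpolation of the filter.}
Take $N=\Lambda\ge1$ and an even $f\in C_c^\infty(-1,1)$ equal to one on
$[-\frac12,\frac12]$. For $u\in E_{\Lambda/2}(k)$ put $y=(\rho^{1/2}\tilde u,0)$,
$\zeta_0=k/N$ and $Y(\zeta)=f(\calD(\zeta))y$. Then $Y(\zeta_0)=y$, and
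$Y(k_s/N)=(\rho^{1/2}w_s,0)$ with $w_s\in\widetilde E_\Lambda(k_s)$. With
$f_1(t)=tf(t)$ we have
\[
 \calD(\zeta_0)Y(\zeta)=f_1(\calD(\zeta))y+\sum_j(\zeta_0-\zeta)_jJ_jY(\zeta).
\]
By \eqref{eq:symbol}, each derivative of $Y$ and of $\calD(\zeta_0)Y$ is
$O(\norm{u})$ on bounded sets. Expand both to order $p$ about $\zeta_0$ and use
\eqref{eq:weights}. The error $y'=y-\sum_sc_sY(k_s/N)$ then satisfies
$\norm{y'}+\norm{\calD(\zeta_0)y'}\le CN^{-p-1}\norm{u}$. In view of the factor
$1/N$ in \eqref{eq:dirac},
\begin{equation}\label{eq:upper}
 \dist_{H^1}(\tilde u,W_\Lambda)\le C\Lambda^{-p}\norm{u} .
\end{equation}

\subsection{The obstruction created by a fine scale}

A lower bound must cover every combination of sampled modes, including those
with very large coefficients. We show that a weak oscillation of the medium,
finer than the retained wavelengths, limits how much such modes can cancel.
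From now on the waves are scalar, and $a=e^{2\theta}I$, $\rho=e^{2\theta}$ for a
bounded real periodic function $\theta$. We refer to this as the medium
$\theta$.

\paragraph{A moment norm.}
Put $k_0=k$ and $\zeta_s=k_s/N$ for $0\le s\le r$. For a tuple
$y=(y_0,\dots,y_r)$ in a Hilbert space, define
\[
 [y]^2=\sum_{|\alpha|\le r}\Bigl\|\sum_{s=0}^r\zeta_s^\alpha y_s\Bigr\|^2 .
\]
A polynomial $P$ of degree $q\le r$ satisfies
$\norm{\sum_sP(k_s)y_s}\le C_PN^q[y]$. There are Lagrange polynomials of degree
$r$ for the points $k_0,\dots,k_r$. There is also a polynomial of degree
$p+1\le r$ that vanishes on $S$ and equals one at $k_0$. Therefore
\begin{equation}\label{eq:moments}
 \max_s\norm{y_s}\le CN^r[y],\qquad\norm{y_0}\le CN^{p+1}[y].
\end{equation}

Let $Z(\zeta)$ be operator valued. Suppose that its derivatives of orders
$0,\dots,r+1$ are bounded by $\epsilon$ on a ball about the origin containing all
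$\zeta_s$. Then
\begin{equation}\label{eq:mult}
 \bigl[(Z(\zeta_s)y_s)_s\bigr]\le C\epsilon\,[y].
\end{equation}
To see this, expand $Z$ about $0$ to order $r-|\alpha|$ in the sum
$\sum_s\zeta_s^\alpha Z(\zeta_s)y_s$. The Taylor terms involve moments of $y$ of
order at most $r$. The remainder is $O(\epsilon N^{-r-1}\max_s\norm{y_s})$, which
\eqref{eq:moments} controls.

\paragraph{The first mode of a weak composite.}
Fix a real periodic $g$ with $|g|\le1$ whose Fourier coefficients satisfy
\begin{equation}\label{eq:full}
 \hat g(G)\ne0\qquad\text{for all }G\in2\pi\Z^d\setminus\{0\}.
\end{equation}
Two examples are the periodized indicator of a cube of irrational side less
than one, and the smooth function $g_*(x)=\prod_j(2-\cos2\pi x_j)^{-1}$. For the
medium $\eta g$, with $0\le\eta\le\frac14$, min--max gives
\begin{equation}\label{eq:minmax}
 \omega_1(\zeta)\ge|\zeta|/2,\qquad\omega_2(\zeta)\ge\pi/2\qquad(\zeta\in[-\pi,\pi]^d).
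\end{equation}
Consider the equations
\[
 -(\nabla+i\zeta)\cdot e^{2\eta g}(\nabla+i\zeta)\varphi=\lambda e^{2\eta g}\varphi,
 \qquad\int_Q\varphi=1 .
\]
At $(\eta,\zeta,\varphi,\lambda)=(0,0,1,0)$ their linearization in
$(\varphi,\lambda)$ is $(\varphi,\lambda)\mapsto(-\Delta\varphi-\lambda,\int\varphi)$,
an isomorphism from $H^1_\per\times\C$ to $H^{-1}_\per\times\C$. The implicit
function theorem gives a solution $\varphi(\eta,\zeta)$, analytic near $(0,0)$. By
\eqref{eq:minmax} it is the periodic factor of the first mode. Since
$\varphi(0,\zeta)=1$, we can write $\varphi=1+\eta\varphi_1$, where $\varphi_1$ is
analytic and has mean zero. Put $\Psi=1+\varphi_1$.

The terms of first order in $\eta$ give, for $G\ne0$,
\[
 \widehat\Psi(0,\zeta)(G)=-\frac{2\hat g(G)\,G\cdot\zeta}{|G|^2+2G\cdot\zeta}
 =\hat g(G)\sum_{q\ge1}\Bigl(-\frac{2G\cdot\zeta}{|G|^2}\Bigr)^q .
\]
We claim that the functions $\partial_\zeta^\alpha\Psi(0,0)$, $|\alpha|\le r$, are
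linearly independent. Suppose that $P(\partial_\zeta)\Psi(0,0)=0$, where $P$ has
homogeneous parts $P_0,\dots,P_r$. Taking the mean gives $P_0=0$. By
\eqref{eq:full}, the other Fourier coefficients give
\[
 \sum_{q=1}^rq!\,(-2)^q\,|G|^{-2q}P_q(G)=0\qquad(G\ne0).
\]
Replacing $G$ by its positive integer multiples separates the terms of this
sum. So each $P_q$ vanishes on the reciprocal lattice, and $P=0$.

By continuity there are $\eta_0\in(0,\frac14]$ and $\kappa\in(0,\frac1{10})$ with
the following properties for $0\le\eta\le\eta_0$ and $|\zeta|\le6\kappa$. The
$L^2$ Gram matrix of the $\partial_\zeta^\alpha\Psi(\eta,\zeta)$, $|\alpha|\le r$, is
uniformly positive. The $\zeta$-derivatives of $\varphi$ and $\Psi$ up to order
$r+1$ are uniformly bounded.

\paragraph{A medium with one fine scale.}
Let $\theta_0(x)=\eta g(Nx)$, where $0<\eta\le\eta_0$ and $N$ is an integer so
large that all $|\zeta_s|\le\kappa$. This medium has period $1/N$. Its modes at
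$k_s$ are the rescaled modes of the medium $\eta g$ at the wave vectors
$(G+k_s)/N\in[-\pi,\pi)^d$, $G\in2\pi\Z^d$, with frequencies multiplied by $N$. By
\eqref{eq:minmax}, any $w_s\in\widetilde E_{2\kappa N}(k_s)$ has the form
\[
 w_s(x)=\sum_{|G|\le5\kappa N}c_s(G)\,e^{iG\cdot x}\,\varphi(\eta,G/N+\zeta_s)(Nx).
\]
Terms with different $G$ have disjoint Fourier supports, whatever the values of
$s$.

Fix $G$ and write $c=(c_s(G))_s$. Separating the mean from the oscillating part,
and then expanding $\Psi$ to order $r$ about $G/N$, gives
\[
 \Bigl\|\sum_sc_s\varphi(\eta,G/N+\zeta_s)\Bigr\|
 \ge\eta\Bigl\|\sum_sc_s\Psi(\eta,G/N+\zeta_s)\Bigr\|
 \ge\eta\bigl(C^{-1}[c]-CN^{-r-1}\max_s|c_s|\bigr).
\]
By \eqref{eq:moments}, the last term can be absorbed when $N\ge N_0$, with $N_0$
independent of $\eta$ and $G$. On the other hand, \eqref{eq:mult} gives
$[(c_s\varphi(\eta,G/N+\zeta_s))_s]\le C[c]$. Summing squares over $G$, we obtain
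\begin{equation}\label{eq:model}
 [w]\le\frac C\eta\Bigl\|\sum_{s=0}^rw_s\Bigr\|
 \qquad\text{for all }w_s\in\widetilde E_{2\kappa N}(k_s),\ 0\le s\le r .
\end{equation}
The same estimate holds for the tuple $(e^{\theta_0}w_s)_s$.

\paragraph{Adding coarser and finer scales.}
Now let $\theta=\theta_0+\theta_1+\theta_2$, with real periodic $\theta_1,\theta_2$
such that
\begin{equation}\label{eq:eps}
 \epsilon:=N^{-1}\norm{\nabla\theta_1}_\infty+\norm{\theta_2}_\infty\le1 .
\end{equation}
Let $\calD_0,\calD_1,\calD$ be the operators \eqref{eq:dirac} for the media
$\theta_0$, $\theta_0+\theta_1$ and $\theta$. Let $R_0,R_1,R$ be their resolvents at
$z$. Since $B(\xi)=e^\theta\nabla e^{-\theta}+i\xi$, all three have the same $J_j$.

Adding $\theta_1$ changes $B$ by multiplication by $-\nabla\theta_1$, so
$\norm{\calD_1-\calD_0}\le\epsilon$. Adding $\theta_2$ gives $\calD=U\calD_1U$,
where $U=\diag(e^{-\theta_2},e^{\theta_2}I)=I+O(\epsilon)$. Thus
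$URU=(\calD_1-zU^{-2})^{-1}$, and
\[
 URU-R_1=z\,URU\,(U^{-2}-I)\,R_1 .
\]
For bounded nonreal $z$ it follows that
$\norm{R-R_0}\le C\epsilon|\mathrm{Im}\,z|^{-2}$, uniformly in $\zeta$ and $N$.
Comparing products of resolvents one factor at a time gives
$\norm{\partial^\alpha_\zeta(R-R_0)}\le C_\alpha\epsilon|\mathrm{Im}\,z|^{-|\alpha|-2}$.

Choose an even $f\in C_c^\infty(-2\kappa,2\kappa)$ equal to one on
$[-\kappa,\kappa]$. Let $F$ and $F_0$ be the first blocks of $f(\calD)$ and
$f(\calD_0)$. By \eqref{eq:hs},
\begin{equation}\label{eq:close}
 \norm{\partial_\zeta^\alpha(F-F_0)(\zeta)}\le C\epsilon\qquad(|\alpha|\le r+1).
\end{equation}
Take $y_s\in e^\theta\widetilde E_{\kappa N}(k_s)$ for the medium $\theta$, and put
$y_s'=F_0(\zeta_s)y_s$. The tuple $y'$ is covered by \eqref{eq:model}. Since
$y_s=F(\zeta_s)y_s$, estimates \eqref{eq:mult} and \eqref{eq:close} give
$[y-y']\le C\epsilon[y]$. Hence
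\[
 [y]\le[y']+C\epsilon[y]
 \le\frac C\eta\Bigl\|\sum_sy_s'\Bigr\|+C\epsilon[y]
 \le\frac C\eta\Bigl\|\sum_sy_s\Bigr\|+\frac{C'\epsilon}\eta[y].
\]
If $\epsilon/\eta$ is small enough, we conclude that
$[y]\le C\eta^{-1}\norm{\sum_sy_s}$.

Apply this with $y_0=e^\theta\tilde u$, where $u\in E_{\kappa N}(k)$, and with
arbitrary $y_1,\dots,y_r$. The second inequality in \eqref{eq:moments} yields
\[
 \dist_{L^2}(\tilde u,W_{\kappa N})\ge c\,\eta N^{-p-1}\norm{u} .
\]
Finally, the spectral theorem at $k_1$ gives
$\dist_{L^2}(v,\widetilde E_{\kappa N}(k_1))\le CN^{-1}\norm{v}_{H^1}$ for all
$v\in H^1_\per$. Taking $v=\tilde u-w$ with $w\in W_{\kappa N}$ shows that the
$H^1$ distance from $\tilde u$ to $W_{\kappa N}$ is at least $cN$ times the $L^2$
distance. This proves the following.

\begin{proposition}[Fine-scale obstruction]\label{prop:fine}
Fix $S$, $k\notin S$, and a real periodic $g$ with $|g|\le1$ satisfying
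\eqref{eq:full}. There are $\eta_0,\epsilon_0,\kappa,N_0>0$ with the following
property. Let $\theta=\eta g(N\,\cdot)+\theta_1+\theta_2$, where $N\ge N_0$ is an
integer, $0<\eta\le\eta_0$, and the quantity \eqref{eq:eps} is at most
$\epsilon_0\eta$. Then, for the medium $\theta$,
\[
 \dist_{H^1}(\tilde u,W_\Lambda)\ge c\,\eta N^{-p}\norm{u}
 \qquad\bigl(\Lambda\le\kappa N,\ u\in E_{\kappa N}(k)\bigr),
\]
where $c>0$ depends only on $S,k,g$ and a bound for $\norm{\theta}_\infty$.
\end{proposition}

\subsection{The exact order}

\paragraph{Two-phase composites.}
Let $g$ be the indicator of a cube of irrational side, and let
$\theta_1=\theta_2=0$. Given $\mu>1$ and $\Lambda\ge1$, take
$\eta=\min(\eta_0,\frac12\log\mu)$ and $N=\lceil\max(N_0,\Lambda/\kappa)\rceil$.
Proposition~\ref{prop:fine} gives the lower bound $c\Lambda^{-p}$.

\paragraph{One medium for all sample sets.}
For any fixed $b>0$, define the continuous function
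\begin{equation}\label{eq:medium}
 \theta_*(x)=b\sum_{j=1}^\infty\frac{g_*(2^{j^2}x)}{j!}.
\end{equation}
Single out the $j$th term, so that $N_j=2^{j^2}$ and $\eta_j=b/j!$. Let $\theta_1$
and $\theta_2$ be the sums of the earlier and the later terms. Then
$\norm{\theta_2}_\infty\le\eta_j/j$. The numbers $2^{i^2}/i!$ at least double at
each step, so $N_j^{-1}\norm{\nabla\theta_1}_\infty\le Cj4^{-j}\eta_j$. Whatever $S$
and $k$ are, Proposition~\ref{prop:fine} therefore applies for all large $j$.
Given $\Lambda$, take the least $j$ with $\kappa N_j\ge\Lambda$. Then
$N_j=\Lambda^{1+o(1)}$ and $\eta_j=\Lambda^{-o(1)}$, and the lower bound is
$\Lambda^{-p-o(1)}$.

For the first frequency, write the normalized first Ritz vector of
$e^{ik\cdot x}W_\Lambda$ as $u+v$, with $u$ in the lowest eigenspace of $L_k$ and
$v$ orthogonal to it. The spectral theorem gives
$\widetilde\omega_1^2-\omega_1^2\ge c\norm{v}_E^2$. Either $\norm{v}$ is bounded
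below, or $\norm{u}$ is. In the latter case
$\norm{v}_E\ge c\dist_{H^1}(\tilde u,W_\Lambda)\ge\Lambda^{-p-o(1)}$. The matching
upper bound $C\Lambda^{-2p}$ follows from \eqref{eq:upper} and \eqref{eq:ritz} if
$p\ge1$, and from the monotonicity of Ritz values if $p=0$.

\paragraph{Generic media.}
Let $\mathcal U_j$ be the set of continuous periodic $\theta$ that can be written
as $\eta g_*(N\,\cdot)+\theta_1+\theta_2$ with an integer $N\ge j+2$,
$\eta=1/\log N$, and $\epsilon<\eta/j$ in \eqref{eq:eps}. This set is open in the
uniform norm, since $\theta_2$ may vary. It is dense, as one sees by fixing a
Lipschitz $\theta_1$ and letting $N\to\infty$. For $\theta\in\bigcap_j\mathcal U_j$,
Proposition~\ref{prop:fine} applies along a sequence $N\to\infty$. Together with
\eqref{eq:upper}, these observations give the second main result.

\begin{theorem}[Exact order for periodic factors]\label{thm:alg}
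For a finite nonempty $S$ and $k\notin S$, write $p=p(S,k)$ and
$e_\Lambda(u)=\dist_{H^1}(\tilde u,W_\Lambda)/\norm{u}$ for nonzero $u\in H^1_k$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item For every $D$ and every medium in $\calA_\mu$, one has
$e_\Lambda(u)\le C\Lambda^{-p}$ for $\Lambda\ge1$ and $u\in E_{\Lambda/2}(k)$. Here
$C$ depends only on $S,k,D,\mu$.
\item For each $\mu>1$ and $\Lambda\ge1$ there is a scalar two-phase medium in
$\calA_\mu$ with $e_\Lambda(u)\ge c\Lambda^{-p}$ for all $u\in E_\Lambda(k)$. Here
$c>0$ depends only on $S,k,\mu$.
\item For the scalar medium \eqref{eq:medium}, every $S$, every $k\notin S$ and
every mode $u$ at $k$,
\[
 e_\Lambda(u)=n^{-p/d+o(1)},\qquad
 \widetilde\omega_1^2(k)-\omega_1^2(k)=n^{-2p/d+o(1)}\qquad(\Lambda\to\infty).
\]
\item There is a dense $G_\delta$ set of continuous $\theta$ such that, in the
medium $\theta$, for every $S$, every $k\notin S$ and every mode $u$ at $k$,
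$\limsup_{\Lambda\to\infty}\Lambda^p(\log\Lambda)\,e_\Lambda(u)>0$.
\end{enumerate}
\end{theorem}

The slow rate is a property of the method rather than of the modes. Near $k=0$
the first band of the medium \eqref{eq:medium} is isolated. On a small ball its
periodic factors are analytic in $k$, and so have $n$-width at most
$Ce^{-\beta n^{1/d}}$, as in~\cite{Srivastava}. No fixed sample set comes close
to this. Since $b$ is arbitrary, the effect occurs at arbitrarily low contrast.

\section{2-D Problem}\label{sec:2d}

For the square lattice, $\Omega_2^*$ is the hexagon with vertices
$\pm(\frac23,\frac13)$, $\pm(\frac13,\frac23)$ and $\pm(-\frac13,\frac13)$. It is
resolved by $\Gamma=(0,0)$, $X=(\pi,0)$ and $M=(\pi,\pi)$. The square cell is not.
With $z_j=e^{ik\cdot e_j}$, the only obstruction, up to a factor, is the
polynomial $(1+z_1)(1-z_2)$. Adding any point at which it does not vanish gives
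a resolving set. Two such points are $Y=(0,\pi)$ and $\Sigma=(\pi/2,\pi/2)$.

The richer scheme in~\cite{Hussein} adds the midpoints $\Delta,Z,\Sigma$ of the
sides of the triangle $\Gamma XM$. These six points determine quadratics, and
they are the common zeros of the cubics $t_i(t_i-\frac12)(t_i-1)$, so $p=2$. The
four points $\Gamma,X,Y,M$ are the common zeros of two quadratics, so $p=1$ for
them. Table~\ref{tab:2d} lists the resulting rates.

\begin{table}[htbp]
\centering
\begin{tabular}{lccc}
\toprule
Sample set & Periodic factors & Full fields, square & Full fields, hexagon\\
\midrule
$\Gamma$ & no uniform decay & at best algebraic & at best algebraic\\
$\Gamma,X,M$ & $\asymp n^{-1/2}$ & at best algebraic & $O(e^{-c\sqrt n})$\\
$\Gamma,X,Y,M$ & $\asymp n^{-1/2}$ & $O(e^{-c\sqrt n})$ & $O(e^{-c\sqrt n})$\\
$\Gamma,\Delta,X,Z,M,\Sigma$ & $\asymp n^{-1}$ & $O(e^{-c\sqrt n})$ & $O(e^{-c\sqrt n})$\\
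\bottomrule
\end{tabular}
\caption{Worst-case $H^1$ error of the first mode over scalar media in
$\calA_\mu$, $\mu>1$, at almost every wave vector.}
\label{tab:2d}
\end{table}

For a triangular lattice whose basis vectors meet at $120^\circ$, the cell
$\Omega_2^*$ is the usual Wigner--Seitz hexagon. On each lattice triangle the
phases of $\Gamma$ are constant, those of $K$ form an equilateral triangle in
$\C$, and those of $M$ are real and not constant. These three vectors are
independent, so the customary points $\Gamma,M,K$ resolve the customary cell.

\section{Conclusions}

This paper has determined the worst-case convergence of Bloch mode expansions
with fixed sample points. Used as full fields on a cell that they resolve, the
modes at $d+1$ high-symmetry points attain the rate $e^{-cn^{1/d}}$ proposed as a
benchmark in~\cite{Srivastava}, for bounded measurable coefficients and through
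band crossings. The number $d+1$ comes from the way cells cover space, and owes
nothing to a symmetry of the medium. Used as periodic factors, the same modes
have worst-case error of order $n^{-1/d}$ for scalar waves. More sample points
can raise this order, but no finite set makes it exponential.

These statements are asymptotic, and they do not say that full fields are
better for every medium or every small basis. The lower bounds for periodic
factors use media with structure finer than the retained wavelengths. In a
homogeneous medium the periodic-factor expansion is exact
(Appendix~\ref{app:bar}). Its rate for a fixed composite with polygonal
inclusions is not determined here, nor is the best constant $\beta$ in
Theorem~\ref{thm:exp}. A corresponding analysis of the $k(\omega)$ problem and of
damped media would also be of interest.

\appendix
\section{Example: The Homogeneous Bar}\label{app:bar}

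Let $d=1$, $a=\rho=1$, $\Omega=[0,1]$ and $S=\{0,\pi\}$. At the ends of the cell,
$\sigma(0)=\{0,1\}$ and the matrix in the rank condition is
$\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. The full-field space
is
\[
 V_\Lambda=\operatorname{span}\{e^{i\pi jx}:|j|\le\Lambda/\pi\}.
\]
These are the trigonometric polynomials of the doubled cell, used on half of
their period. Theorem~\ref{thm:exp} reduces to the exponential convergence of
the Fourier extension of $e^{ikx}$~\cite{Huybrechs}. With $S=\{0\}$ one has an
ordinary Fourier series, and Theorem~\ref{thm:lower}(a) reflects the Gibbs
phenomenon. The periodic factors are the functions $e^{2\pi ijx}$ at every $k$,
so $W_\Lambda$ contains any given one once $\Lambda$ is large. By
Theorem~\ref{thm:alg}(c), an arbitrarily small continuous perturbation of the
bar replaces this exactness by the rate $n^{-1+o(1)}$ for $S=\{0,\pi\}$, while
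the full-field rate remains exponential.

\begin{thebibliography}{99}

\bibitem{LK} J.~M. Luttinger and W.~Kohn. Motion of electrons and holes in
perturbed periodic fields. \emph{Phys. Rev.}, 97:869--883, 1955.

\bibitem{Shirley} E.~L. Shirley. Optimal basis sets for detailed Brillouin-zone
integrations. \emph{Phys. Rev. B}, 54:16464--16469, 1996.

\bibitem{Hussein} M.~I. Hussein. Reduced Bloch mode expansion for periodic media
band structure calculations. \emph{Proc. R. Soc. A}, 465:2825--2848, 2009.

\bibitem{Berland} K.~Berland. High-fidelity $k\cdot p$ representations of
first-principles electronic band structures through covariant renormalization.
arXiv:2609.11861, 2026.

\bibitem{Tsukerman} I.~Tsukerman. Full-field and Bloch-periodic-factor
discretizations: Accuracy and phantom modes. arXiv:2608.14348, 2026.

\bibitem{HWD} T.~Horger, B.~Wohlmuth, and T.~Dickopf. Simultaneous reduced basis
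approximation of parameterized elliptic eigenvalue problems. \emph{ESAIM Math.
Model. Numer. Anal.}, 51:443--465, 2017.

\bibitem{GS} L.~Garrigue and B.~Stamm. On reduced basis methods for eigenvalue
problems, and on its coupling with perturbation theory. arXiv:2408.11924, 2024.

\bibitem{SZ} B.~Stamm and Z.~Zeng. Model order reduction for parametric
Hermitian eigenvalue problems: Local high-order approximation with
Taylor-reduced basis method. arXiv:2603.14620, 2026.

\bibitem{Srivastava} A.~Srivastava. On the optimality of reduced-order models
for band structure computations: A Kolmogorov $n$-width perspective.
arXiv:2604.04338, 2026.

\bibitem{Huybrechs} D.~Huybrechs. On the Fourier extension of nonperiodic
functions. \emph{SIAM J. Numer. Anal.}, 47:4326--4355, 2010.

\bibitem{LLYE} L.~Lin, J.~Lu, L.~Ying, and W.~E. Adaptive local basis set for
Kohn--Sham density functional theory in a discontinuous Galerkin framework I:
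Total energy calculation. \emph{J. Comput. Phys.}, 231:2140--2154, 2012.

\bibitem{BL} I.~Babu\v{s}ka and R.~Lipton. Optimal local approximation spaces
for generalized finite element methods with application to multiscale problems.
\emph{Multiscale Model. Simul.}, 9:373--406, 2011.

\bibitem{CGT} J.~Cheeger, M.~Gromov, and M.~Taylor. Finite propagation speed,
kernel estimates for functions of the Laplace operator, and the geometry of
complete Riemannian manifolds. \emph{J. Differential Geom.}, 17:15--53, 1982.

\bibitem{CV} C.~Conca and M.~Vanninathan. Homogenization of periodic structures
via Bloch decomposition. \emph{SIAM J. Appl. Math.}, 57:1639--1659, 1997.

\bibitem{KO} A.~V. Knyazev and J.~E. Osborn. New a priori FEM error estimates
for eigenvalues. \emph{SIAM J. Numer. Anal.}, 43:2647--2667, 2006.

\bibitem{HW} W.~Hurewicz and H.~Wallman. \emph{Dimension Theory}. Princeton
University Press, 1941.

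\bibitem{CT} J.~M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions
for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.},
34:251--270, 1973.

\bibitem{Erdelyi} T.~Erd\'elyi. Inequalities for exponential sums. \emph{Sb.
Math.}, 208, 2017. Theorem numbering as in arXiv:1602.02315.

\bibitem{BM} N.~Burq and I.~Moyano. Propagation of smallness and control for
heat equations. \emph{J. Eur. Math. Soc.}, 25, 2023. Theorem numbering as in
arXiv:1912.07402.

\bibitem{Davies} E.~B. Davies. \emph{Spectral Theory and Differential
Operators}. Cambridge University Press, 1995.

\end{thebibliography}

\end{document}
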